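\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Eu}{\mathcal{E}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{Solution Maps in the Signature Metric:\\ Almost Lipschitz Continuity and Near-Parametric Local Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
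Local regression with the signature distance comes with guarantees for targets that are H\"older continuous in that distance. For the main example, the solution map of a differential equation, this property has been deduced from a convergent linear expansion in the signature. We show that no expansion is needed. Suppose that the $l$-th derivatives of the vector fields are bounded by $e^{o(l^2)}$, as in every Gevrey class. Then, on bounded sets of time-augmented rough paths, the solution map is H\"older continuous with \emph{every exponent below one} at almost every Brownian or fractional Brownian path ($H>1/3$). Moreover, the first $N$ signature levels determine the solution up to $e^{-cN^2}$. The orders $l^2$ and $N^2$ are optimal, the exponent one is not attained, and the exceptional set cannot be removed. For analytic equations we also prove that, on small signature balls, linear functionals of the signature approximate the solution map at an arbitrarily fast geometric rate. Consequently, from $M$ samples the signature Nadaraya--Watson estimator learns smooth equations faster than any power of $\log M$, and a local linear estimator learns every analytic equation at the rate $M^{-1/2+\theta}$, for any $\theta>0$.
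\end{abstract}

\tableofcontents

\section{Introduction}

When the input of a regression problem is a path, the response often comes from a system which that path drives. Typical cases are a portfolio driven by prices, a filter driven by a signal, and a stochastic differential equation (SDE) driven by its noise. The regression function is then the \emph{solution map}, or It\^o--Lyons map, $\I$ of a controlled differential equation. Local methods predict $\I(x)$ from the training paths that lie near $x$, so their accuracy depends on the distance that defines nearness. With the usual norms on path space, one typically obtains only a power of $\log M$ from $M$ samples \citep{FerratyVieu,Meister}.

\citet{BGP} proposed to measure nearness by the \emph{signature distance} $\varrho(x,y)=\|\Sig(x)-\Sig(y)\|$, where $\Sig(x)$ is the sequence of iterated integrals of $x$ \citep{Chen,Lyons}. In their experiments, the resulting Nadaraya--Watson estimator learns the solution map of an SDE much better than its counterparts for the supremum, $L^p$ and $p$-variation distances. Their theorem for this problem (Section~3.3 there) gives the rate $(\log M)^{-\zeta}$ with $\zeta<1/6$ at Cameron--Martin paths. It \emph{assumes} that $\I$ is H\"older continuous for $\varrho$. They observe that a linear expansion $\I=\langle \ell,\Sig\rangle$ with square-summable $\ell$ is sufficient, and they leave concrete conditions for later work. They also ask for a theory that exploits higher smoothness.

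The difficulty is that $\varrho$ is a very weak distance. The continuity theorem of rough path theory compares the signatures of two paths on \emph{every} subinterval, whereas $\varrho$ sees only the whole interval. The classical link between a terminal signature and a solution is the stochastic Taylor series \citep{BenArous}. For analytic vector fields it converges in general only for short times, and for smooth ones it may converge to the wrong limit.

The earlier work closest to ours falls into two groups. The first concerns what the signature determines. It determines the path up to tree-like pieces \citep{HamblyLyons,BGLY}. There are inversion procedures for Brownian paths \citep{LeJanQian} and for $C^1$ paths \citep{LyonsXu}. \citet{CassTurner} prove that solution maps are continuous functions of the signature on suitable compact sets. To our knowledge, none of these results yields a H\"older modulus.

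The second group concerns linear functionals of the signature. For integral functionals of diffusions with smoothness $\gamma$, \citet{Horvath} show that the optimal $L^2$ error at truncation level $N$ is $N^{-\gamma}$. For analytic coefficients they obtain a geometric rate whose ratio depends on the radius of analyticity. \citet{BayerKellermann} prove rates for signature kernel ridge regression when the target has a square-summable expansion, and consistency otherwise. For linear equations, \citet{FPL} study how much memory is needed when signatures are stored on many subintervals.

\paragraph{Contributions.} We address both questions of \citet{BGP} at the paths where an estimator is actually evaluated, namely at typical samples.
\begin{itemize}
\item[(i)] At almost every Brownian or fractional Brownian path $x$, and for vector fields with $\|D^lV\|\le e^{o(l^2)}$, we prove
\[
|\I(x)-\I(y)|\le C\big(\varrho_N(x,y)^\beta+e^{-cN^2}\big)\qquad\text{for every }\beta<1 .
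\]
Here $y$ ranges over a bounded set of rough paths, and $\varrho_N$ is the signature distance truncated at any level $N\le\infty$ (Theorem~\ref{thm:main}). We also give a modulus of continuity for every smoothness class down to $C^3_b$.
\item[(ii)] We prove matching lower bounds. We also show that the uniform H\"older hypothesis of \citet{BGP} can fail, for every exponent, for equations covered by (i) (Theorem~\ref{thm:sharp}).
\item[(iii)] For analytic equations and any $\Lambda>1$, linear functionals of the first $N$ levels approximate $\I$ with error $O(\Lambda^{-N})$ on a small signature ball (Theorem~\ref{thm:linear}).
\item[(iv)] We deduce the rate $\exp(-c(\log\log M)^2)$ for the Nadaraya--Watson estimator, with no hypothesis on $\I$ left to verify (Corollary~\ref{cor:NW}). Replacing local averages by local linear fits gives the rate $M^{-1/2+\theta}$ for every analytic equation and every $\theta>0$ (Theorem~\ref{thm:LL}).
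\end{itemize}

The main tool is a family of polynomials in the running signature that are concentrated, along a typical path, on exponentially short time intervals. Several ingredients are borrowed. Constructing an auxiliary polynomial by counting dimensions is the method of Thue and Siegel. Locating a measure from its moments by squares of polynomials is the idea behind Christoffel functions \citep{LPP}. The random perturbation argument is of the kind used for prevalence \citep{HSY}. Our Euler estimates follow the refinement method of \citet{Davie} and \citet{Bailleul}, with explicit dependence on the order.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} states the results on solution maps, and Section~\ref{sec:application} their statistical consequences. All proofs are in the appendices.

\section{Notations and Background}\label{sec:background}

Fix $d\ge1$, $\alpha\in(1/3,1/2)$ and the time interval $[0,1]$. Let $\X$ be the Polish space of geometric $\alpha$-H\"older rough paths in $\R^d$ started at zero. Let $\X_R$ be the set of those with homogeneous rough path norm at most $R$. We refer to \citet{FrizVictoir} and \citet{FrizHairer} for background.

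Paths are always augmented with time, which is coordinate $0$. We write $S_t(x)$ for the signature of $u\mapsto(u,x_u)$ on $[0,t]$, and $\Sig(x)=S_1(x)$. Tensor products are written by juxtaposition, and $S_{s,t}=S_s^{-1}S_t$ for $s,t$ in either order. A tensor series $\mathbf a$ has levels $\mathbf a^{(i)}$ and coordinates $\mathbf a^w$, indexed by words $w$ in the letters $\mathtt 0,\dots,\mathtt d$. With Euclidean norms on each level, set
\[
\varrho_N(x,y)=\Big(\sum_{i\le N}\|\Sig(x)^{(i)}-\Sig(y)^{(i)}\|^2\Big)^{1/2},\qquad \varrho=\varrho_\infty .
\]
Up to signs, the coordinates of the inverse of a signature are those of the reversed words. Lyons' extension theorem therefore gives $\|S^{(i)}_{s,t}(x)\|\le C_R^i|t-s|^{\alpha i}/(i!)^{\alpha}$ on $\X_R$. Hence there is $\kappa=\kappa(R,\alpha,d)\ge1$ with
\begin{equation}\label{eq:decay}
\sum_{i\ge k}\|S_{s,t}^{(i)}(x)\|\le\kappa|t-s|^{\alpha k},\qquad x\in\X_R,\quad s,t\in[0,1],\quad k\ge0 .
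\end{equation}

A \emph{polynomial} is a finite combination of words $P=\sum_wP_ww$, evaluated as $P(\mathbf a)=\sum_wP_w\mathbf a^w$. Its degree is the length of its longest word, and $|P|=\sum_w|P_w|$. Polynomials are multiplied by the shuffle product, so that $(PQ)(\mathbf g)=P(\mathbf g)Q(\mathbf g)$ for group-like $\mathbf g$, and in particular for signatures. The function $\mathbf g\mapsto P(S_{s,t}(x)\mathbf g)$ is again a polynomial, of no larger degree. Counting shuffles and using \eqref{eq:decay}, we find for $x\in\X_R$
\begin{equation}\label{eq:poly}
|PQ|\le2^{\deg P+\deg Q}|P||Q|,\qquad |P(S_{s,t}(x)\,\cdot\,)|\le\kappa|P| .
\end{equation}
Integration in time amounts to appending the letter $\mathtt 0$. Thus
\begin{equation}\label{eq:moments}
\Big|\int_0^1P(S_t(x))\,dt-\int_0^1P(S_t(y))\,dt\Big|\le|P|\,\varrho_N(x,y)\qquad\text{if }\deg P<N .
\end{equation}

Our target is the solution map $\I(x)=Z_1^x$ of the rough differential equation
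\begin{equation}\label{eq:RDE}
dZ_t=V_0(Z_t)\,dt+\sum_{i=1}^dV_i(Z_t)\,dx^i_t,\qquad Z_0=z\in\R^{d'} .
\end{equation}
For the Brownian rough path this is a Stratonovich SDE. We write $\|D^lV\|=\max_i\sup_z\|D^lV_i(z)\|$, with operator norms.

We use the following standard facts \citep[Chapter~8]{FrizHairer}. Let $V\in C_b^3$, $x\in\X_R$ and $s\le t$. The flow $\Phi^x_{s,t}$ of \eqref{eq:RDE} moves points by at most $C|t-s|^\alpha$. Its Lipschitz constant is at most $1+C|t-s|^\alpha$, and it differs from the step-two Euler scheme by at most $C|t-s|^{3\alpha}$. Here $C$ depends only on $R,\alpha,d$ and $\max_{l\le3}\|D^lV\|$. The solution depends continuously on $(z,V,x)$. By interpolation, on $\X_R$ it is enough for this that the first two levels of $S_t(x)$ converge uniformly in $t$.

\section{Solution maps in the signature metric}\label{sec:main}

\subsection{Generic paths}

Our theorems hold at every path with the following property. The numerical values in it are chosen for convenience only.

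\begin{definition}\label{def:generic}
A path $x\in\X$ is \emph{generic} if the following holds for every even integer $L\ge1000$ and all $n\ge n_0(x,L)$. For each dyadic interval $J\subset[0,1]$ of length $2^{-n}$ there is a polynomial $P_J$ with $\deg P_J\le8Ln$ and $|P_J|\le2^{72Ln^2}$, such that
\[
\int_JP_J(S_t(x))^2\,dt=1,\qquad P_J(S_t(x))^2\le2^{-L^2n^2/2}\quad\text{for }t\in[0,1]\setminus J .
\]
\end{definition}

Two features matter. First, the degree is logarithmic in $1/|J|$, which is impossible for ordinary polynomials in $t$. Second, the exponent in the bound on $|P_J|$ is linear in $L$, while the exponent in the bound outside $J$ is quadratic in $L$. For large $L$, the cost of localizing is thus negligible compared with its accuracy.

\begin{assumption}\label{ass:law}
The law $\mu$ of the input is absolutely continuous with respect to a probability measure $\mu_0$ on $\X$ with the following property. For every $\xi\in C^2([0,1])$ with $\xi_0=\dot\xi_0=0$, translating the coordinate $x^1$ by $\xi$ maps $\mu_0$ to an equivalent measure.
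\end{assumption}

\begin{example}
By the Cameron--Martin theorem, the assumption holds for Brownian motion and for fractional Brownian motion with $H\in(\alpha,1)$. Indeed, the Cameron--Martin space is the image of $L^2$ under fractional integration of order $H+1/2<2$ \citep{DU}, and the rough path lift commutes with such translations \citep[Chapter~15]{FrizVictoir}. The assumption is preserved by Girsanov changes of drift and by conditioning on $\X_R$.
\end{example}

\begin{proposition}\label{prop:generic}
Under Assumption~\ref{ass:law}, $\mu$-almost every path is generic.
\end{proposition}

The proof is given in Appendix~\ref{app:generic}. A dimension count gives one polynomial that is tiny before $J$ and another that is tiny after $J$. Neither depends on the increments inside $J$, so neither is likely to be tiny there. Their product, once normalized, is $P_J$.

\subsection{Almost Lipschitz continuity}

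\begin{theorem}\label{thm:main}
Let $x\in\X_R$ be generic. The following bounds hold for all $y\in\X_R$ and all $N\in\mathbb N\cup\{\infty\}$, where
\[
n_*=\min\Big\{N,\sqrt{\log_+(1/\varrho_N(x,y))}\Big\}.
\]
\begin{itemize}
\item[(i)] If $\|D^lV\|\le e^{o(l^2)}$, then for every $\beta\in(0,1)$ there is $c_\beta>0$ with
\[
|\I(x)-\I(y)|\le C\big(\varrho_N(x,y)^\beta+e^{-c_\beta N^2}\big).
\]
In particular, $|\I(x)-\I(y)|\le C\varrho(x,y)^\beta$.
\item[(ii)] If $\|D^lV\|=O(e^{Al^2})$ with $A\ge1$, then $|\I(x)-\I(y)|\le Ce^{-cn_*^2/A}$. In particular, $|\I(x)-\I(y)|\le C\varrho(x,y)^{c/A}$.
\item[(iii)] If $V\in C_b^\gamma$ for an integer $\gamma\ge3$, then $|\I(x)-\I(y)|\le Ce^{-c\gamma n_*}$.
\end{itemize}
The constant $c>0$ is absolute. The constant $C$ depends on $x,R,\alpha,d,\beta$ and on the assumed bounds for the derivatives of $V$. It does not depend on $y$, $N$, $z$ or the dimension $d'$.
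\end{theorem}

The proof is given in Appendix~\ref{app:main}. Nothing is required of $y$ beyond the bound on its norm. This matters in applications, because a neighbour selected from a large sample need not be a typical path.

\begin{remark}\label{rem:local}
Part (i) covers all Gevrey classes $\|D^lV\|\le C^{l+1}(l!)^s$, and these contain compactly supported vector fields. Suppose that $V$ is only locally Gevrey and that the solution driven by $x$ exists on $[0,1]$. Then (i) still holds whenever $n_*$ is large enough. To see this, multiply $V$ by a Gevrey cutoff that equals one near the trajectory. By Lemma~\ref{lem:tube}(b), the solution driven by $y$ stays where the cutoff equals one. This applies to the equation $dZ=-Z^5dt+Z\cos(Z)\,dB$ in the experiments of \citet{BGP}.
\end{remark}

\subsection{Sharpness}

All the obstructions already appear for $\I_f(x)=\int_0^1f(t)\,dx_t^1$. This is a component of the solution of $dZ^1=dt$, $dZ^2=f(Z^1)\,dx^1$.

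\begin{theorem}\label{thm:sharp}
Fix $R>0$.
\begin{itemize}
\item[(a)] Let $\omega:\mathbb N_0\to[0,\infty]$ be finite on $\{0,1,2,3\}$ with $\omega(l)/l\to\infty$, and put $\omega^*(u)=\sup_l(lu-\omega(l))$. There is $f$ with $\|f^{(l)}\|_\infty=O(e^{\omega(l)})$ such that, for Wiener-almost every $x\in\X_R$ and all large $n$, some $y\in\X_R$ satisfies
\[
\varrho(x,y)\le2^{-n^2/3},\qquad\varrho_n(x,y)\le e^{-2^n},\qquad|\I_f(x)-\I_f(y)|\ge e^{-Cn-\omega^*(Cn)} .
\]
Here $C$ depends only on $d$.
\item[(b)] There is $f$ with $\|f^{(l)}\|_\infty=O(e^{l^{3/2}})$ such that $\I_f$ is not uniformly $\beta$-H\"older on $(\X_R,\varrho)$ for any $\beta>0$.
\item[(c)] Let $f\ne0$ be smooth and supported in $(1/2,1)$. For Wiener-almost every $x$ of norm less than $R$, the map $\I_f$ on $(\X_R,\varrho)$ is not Lipschitz at $x$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}.

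\begin{remark}
Part (a) matches each bound of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] For $\omega(l)=Al^2$ we have $\omega^*(u)\le u^2/(4A)$. So the best H\"older exponent for this class is of order exactly $1/A$.
\item[(ii)] If $\omega(l)/l^2\to\infty$, then $\omega^*(u)=o(u^2)$, and no H\"older exponent remains. So $l^2$ is the threshold for H\"older continuity.
\item[(iii)] Taking $\omega(l)=0$ for $l\le\gamma$ and $\omega(l)=\infty$ otherwise gives the lower bound $e^{-C'\gamma n}$ for $C_b^\gamma$.
\item[(iv)] Let $g(n)/n^2\to\infty$, with $0\le g(n)\le n^3$. Then $\omega(l)=\sup_n(Cnl-g(n)/2)_+$ is $o(l^2)$, and $\omega^*(Cn)\le g(n)/2$. So the term $e^{-c_\beta N^2}$ in Theorem~\ref{thm:main}(i) cannot be replaced by $e^{-g(N)}$.
\end{itemize}
\end{remark}

\subsection{Local linearity for analytic equations}

By the shuffle identity, polynomials in signature coordinates are linear functionals of the signature. Higher smoothness can therefore be measured without derivatives, by the accuracy of linear functionals on small balls.

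\begin{theorem}\label{thm:linear}
Let $V$ be real analytic on $\R^{d'}$, not necessarily bounded. Let $x\in\X_R$ be generic, and suppose that the solution driven by $x$ exists on $[0,1]$. For every $\Lambda>1$ there are $h,C>0$ and $\R^{d'}$-valued polynomials $\ell_N$ of degree at most $N$ with the following property. For every $y\in\X_R$ with $\varrho(x,y)\le h$, the solution driven by $y$ exists on $[0,1]$ and
\[
|\I(y)-\ell_N(\Sig(y))|\le C\Lambda^{-N}\qquad\text{for all }N\in\mathbb N .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:linear}. The ratio $\Lambda$ is not limited by the radius of analyticity of $V$.

\begin{remark}
The conclusion fails at $x=0$, and hence on $\X_R$ as a whole. The derivative of $\ell_N(\Sig(\cdot))$ at $0$, in a direction $\int_0^\cdot u$ of the first coordinate, is $\int_0^1pu$ for an ordinary polynomial $p$ of degree less than $N$. By Markov's polynomial inequality, the error for $\I_f$ on a ball around $0$ is at least a constant times $N^{-2}\|f-p\|_{L^2}$. For $f(t)=1/(a^2+t^2)$, this forces $\Lambda$ to be close to one when $a$ is small.
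\end{remark}

\section{Application}\label{sec:application}

We observe independent copies $(X^{(i)},Y^{(i)})$, $i\le M$, of a pair $(X,Y)$ with $X\sim\mu$ and $\mathbb E[Y|X]=\I(X)$. Vector responses are treated coordinate by coordinate. The results of this section are proved in Appendix~\ref{app:stat}.

\subsection{The Nadaraya--Watson estimator}

Let the kernel satisfy $b1_{[0,1]}\le K\le B1_{[0,1]}$ with $b>0$. The estimator of \citet{BGP} is
\[
\widehat\I(x)=\frac{\sum_iY^{(i)}K(h^{-1}\varrho_N(x,X^{(i)}))}{\sum_iK(h^{-1}\varrho_N(x,X^{(i)}))} .
\]

\begin{corollary}\label{cor:NW}
Let $\mu$ be any law on $\X_R$ and let $Y$ be bounded. There are $c_0,c>0$, depending only on $d$, with the following property. Take $h=\exp(-c_0(\log\log M)^2)$ and any $N=N_M$ with $\log\log M\le N\le\infty$. Then, for $\mu$-almost every generic $x$, almost surely,
\[
|\widehat\I(x)-\I(x)|=
\begin{cases}
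O\big(\exp(-\frac cA(\log\log M)^2)\big)&\text{if }\|D^lV\|=O(e^{Al^2}),\ A\ge1,\\[3pt]
O\big((\log M)^{-c\gamma}\big)&\text{if }V\in C_b^\gamma,\ \gamma\ge3 .
\end{cases}
\]
\end{corollary}

For the stopped Brownian inputs of \citet{BGP}, this covers Wiener-almost every $x\in\X_R$. Their theorem concerns Cameron--Martin paths, which form a null set. For $V\in C_b^\infty$ our rate is faster than every power of $\log M$, and a truncation level of $\log\log M$ is enough to reach it.

The next result shows that no other semi-metric can do much better for local averaging. Let $\mathcal V$ be the class of equations \eqref{eq:RDE}, with any $d'$ and $z$, such that $\|D^lV\|\le C_0^{l+1}(l!)^2$. Here $C_0$ is a sufficiently large constant depending on $R,\alpha,d$. For weights $W_i\ge0$ that sum to one, put
\[
\mathrm{err}(W)=\sup_{\mathcal V}\Big|\sum_iW_i\,\I(X^{(i)})-\I(x)\Big| .
\]

\begin{proposition}\label{prop:optimal}
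Let $x\in\X_R$ be generic, let $X^{(1)},\dots,X^{(M)}\in\X_R$, and put $r=\min_i\varrho(x,X^{(i)})$. The nearest neighbour for $\varrho$ achieves $\mathrm{err}\le C_\beta r^\beta$ for every $\beta<1$, with $C_\beta$ independent of the sample. Every choice of a single neighbour has $\mathrm{err}\ge r$, and every choice of weights has $\mathrm{err}\ge r^2$.
\end{proposition}

\subsection{A local linear estimator}

To go substantially faster one must therefore give up nonnegative weights, as in local polynomial regression \citep{FanGijbels}. Let $\Pi_M$ be Borel partitions of $\X$ into $M^{o(1)}$ cells. We require that, for each integer $R$, the set $\X_R$ is a union of cells for large $M$, and that the largest $\varrho$-diameter of these cells tends to zero. Such partitions exist by a diagonal argument, because each $(\X_R,\varrho)$ is totally bounded (Lemma~\ref{lem:cells}).

Fix $\theta\in(0,1/2)$ and put $N=\lfloor\theta\log M/\log(d+1)\rfloor$. In each cell, regress $Y$ on the signature truncated at level $N$ by least squares, taking the solution of least norm. Let $\widetilde\I$ be the resulting function, clipped to $[-\log M,\log M]$. The construction uses no knowledge of $V$ or $\mu$.

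\begin{theorem}\label{thm:LL}
Let $\mu$ satisfy Assumption~\ref{ass:law}, and let $\mathrm{Var}(Y|X)$ be bounded. Let $V$ be real analytic, and suppose that the solution exists on $[0,1]$ for $\mu$-almost every path. Then, for an independent test path $X\sim\mu$,
\[
\mathbb P\Big[|\widetilde\I(X)-\I(X)|\le M^{-1/2+\theta}\Big]\longrightarrow1\qquad\text{as }M\to\infty .
\]
\end{theorem}

The inputs are neither stopped nor conditioned here, and the SDE of Remark~\ref{rem:local} is covered. With noisy responses, even a constant cannot be estimated faster than $M^{-1/2}$.

\section{Conclusion}

At typical paths, the terminal signature controls the solutions of sufficiently smooth equations in an almost Lipschitz way, whether or not the Taylor series converges. This puts local regression with the signature distance on a firm footing for solution maps. For analytic equations, a local linear fit improves the logarithmic rate to an almost parametric one.

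Our results are asymptotic. The constants depend on the path and are far too large to predict performance at practical sample sizes. The proofs use the time coordinate in an essential way, through the positivity of $P^2\,dt$. It remains open to treat paths without time augmentation, and to find the best constants in parts (ii) and (iii) of Theorem~\ref{thm:main}.

\appendix

\section{Generic paths}\label{app:generic}

In Appendices~\ref{app:generic} and~\ref{app:main}, the symbols $o(\cdot)$ and $O(\cdot)$ involving $n$ refer to $n\to\infty$ with $L,R,\alpha,d$ fixed. They are uniform in the paths, intervals and times involved.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
It is enough to treat one value of $L$. Put $m=2Ln$.

\emph{Step 1: polynomials that are small on a given interval.} For $\iota\in\{0,1\}^m$ build a polynomial $T_\iota$ from the empty word in $m$ rounds. In round $i$, multiply by the letter $\mathtt 0$ if $\iota_i=1$, and then append the letter $\mathtt 1$. Thus $\deg T_\iota\le2m$ and $|T_\iota|\le(2m)^m$. For smooth $x$ and all $a,t$, with oriented integrals,
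\begin{equation}\label{eq:T}
T_\iota(S_{a,t}(x))=\int_a^t\int_a^{t_m}\!\!\cdots\int_a^{t_2}\prod_{i=1}^m(t_i-a)^{\iota_i}\,dx^1_{t_1}\cdots dx^1_{t_m}.
\end{equation}
Call $Q=\sum_\iota c_\iota T_\iota$ \emph{normalized} if $\max_\iota|c_\iota|=1$. Then $|Q|\le(4m)^m=2^{o(n^2)}$.

Let $x\in\X_R$, let $a\in[0,1]$, and let $I\subset[0,1]$ be an interval. Choose $2^{m/2}$ points $s\in I$ such that every point of $I$ is within $2^{-m/2}$ of one of them. For each such $s$, require that $Q(S_{a,s}(x)\,\cdot\,)$ contain no word of length less than $m/2$. Only the letters $\mathtt0,\mathtt1$ occur, so these are at most $2^{m/2}(2^{m/2}-1)<2^m$ homogeneous linear conditions on $(c_\iota)$. Hence there is a normalized solution. Since $S_{a,t}=S_{a,s}S_{s,t}$, the bounds \eqref{eq:decay} and \eqref{eq:poly} give
\begin{equation}\label{eq:small}
\sup_{t\in I}|Q(S_{a,t}(x))|\le\kappa^2|Q|\,2^{-\alpha m^2/4}\le2^{-\alpha L^2n^2+o(n^2)}.
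\end{equation}
The choice of $Q$ depends only on $(S_{a,t}(x))_{t\in I}$.

\emph{Step 2: a random perturbation.} For every $n\ge1$, split each dyadic interval $J=[a,b]$ of length $2^{-n}$ into $2m$ pieces $\Gamma$ of length $\tau_n=2^{-n}/(2m)$. Let $a_\Gamma=a$ for pieces in the left half of $J$, and $a_\Gamma=b$ for those in the right half. Fix an even smooth function $\phi$ of integral one, supported in $(-1/2,1/2)$. With $t_\Gamma$ the centre of $\Gamma$, put
\[
\psi_{\Gamma,1}(t)=-\tau_n^{-2}\phi'\Big(\frac{t-t_\Gamma}{\tau_n}\Big),\qquad
\psi_{\Gamma,0}(t)=\tau_n^{-1}\phi\Big(\frac{t-t_\Gamma}{\tau_n}\Big)-(t_\Gamma-a_\Gamma)\psi_{\Gamma,1}(t).
\]
These functions are supported in $\Gamma$, have $C^1$ norm $O(\tau_n^{-3})$, and satisfy
\begin{equation}\label{eq:dual}
\int\psi_{\Gamma,j}(t)(t-a_\Gamma)^{j'}dt=1_{\{j=j'\}},\qquad j,j'\in\{0,1\}.
\end{equation}
Let $\zeta_{\Gamma,j}$ be independent and uniform on $[-1,1]$. Define $\xi_0=0$ and
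\[
\dot\xi=\sum_{n\ge1}\tau_n^4\sum_{\Gamma\text{ of generation }n}\ \sum_{j=0,1}\zeta_{\Gamma,j}\psi_{\Gamma,j}.
\]
The series converges in $C^1$ with a deterministic bound, and $\dot\xi_0=0$. Fix any $x\in\X$, and let $x^\xi$ be its translate by $\xi$ in the first coordinate. All the paths $x^\xi$ lie in one set $\X_R$.

\emph{Step 3: a lower bound inside $J$.} Fix $n$ and $J=[a,b]$, with midpoint $t_J$. Condition on all the variables $\zeta$ except those of generation $n$ inside $J$. This fixes $S_{a,t}(x^\xi)$ for $t\le a$, and $S_{b,t}(x^\xi)$ for $t\ge b$. By Step~1 we can therefore fix a normalized $Q^-$ satisfying \eqref{eq:small} with base point $a$ and $I=[0,a]$. Likewise we fix $Q^+$ with base point $b$ and $I=[b,1]$.

Choose $\iota$ such that $|c_\iota|=1$ in $Q^-$. Let $\Gamma_1,\dots,\Gamma_m$ be the pieces of $[a,t_J]$ from left to right, and put $\zeta_i=\zeta_{\Gamma_i,\iota_i}$. Condition also on all variables other than $\zeta_1,\dots,\zeta_m$. By \eqref{eq:T}, the function
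\[
q(\zeta_1,\dots,\zeta_m)=Q^-(S_{a,t_J}(x^\xi))
\]
is an ordinary polynomial of total degree at most $m$. A term contributes to the monomial $\zeta_1\cdots\zeta_m$ only if each of the $m$ differentials is taken from a different $\psi_{\Gamma_i,\iota_i}$. The ordering of the times then forces $t_i\in\Gamma_i$. By \eqref{eq:dual}, the coefficient of this monomial is $c_\iota\tau_n^{4m}$. This computation is valid for smooth $x$, and its conclusions pass to all $x\in\X$ by continuity.

That coefficient equals the average of $q(\sigma)\sigma_1\cdots\sigma_m$ over $\sigma\in\{-1,1\}^m$. Hence $\sup_{[-1,1]^m}|q|\ge\tau_n^{4m}$. We now use the Remez inequality of \citet{BG}: for a convex body $\mathcal K\subset\R^m$, a measurable $E\subset\mathcal K$ and a polynomial $q$ of degree at most $r$,
\[
\sup_{\mathcal K}|q|\le\big(4m\,\mathrm{vol}(\mathcal K)/\mathrm{vol}(E)\big)^r\sup_E|q| .
\]
It gives $\mathbb P[|q|\le(4^{-n}\tau_n^4)^m]\le4m4^{-n}$. The same argument applies to $Q^+$, with the pieces of $[t_J,b]$ numbered from right to left. For large $n$ we have $4^{-n}\tau_n^4\ge2^{-7n}$. So, outside an event of probability at most $8m4^{-n}$,
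\begin{equation}\label{eq:peak}
|Q^-(S_{a,t_J}(x^\xi))\,Q^+(S_{b,t_J}(x^\xi))|\ge2^{-14nm}=2^{-28Ln^2}=:v .
\end{equation}

\emph{Step 4: the polynomial $P_J$.} Suppose that \eqref{eq:peak} holds, and put
\[
P(\mathbf g)=Q^-(S_a(x^\xi)^{-1}\mathbf g)\,Q^+(S_b(x^\xi)^{-1}\mathbf g).
\]
Then $\deg P\le8Ln$ and $|P|\le2^{o(n^2)}$. For $t\notin J$, one factor of $P(S_t(x^\xi))$ obeys \eqref{eq:small} and the other is at most $2^{o(n^2)}$.

The function $t\mapsto P(S_t(x^\xi))$ is $1/3$-H\"older with constant $\kappa^2|P|$. Its absolute value is therefore at least $v/2$ on a subinterval of $J$ of length $v^32^{-o(n^2)}$. So the integral of its square over $J$ is at least $v^52^{-o(n^2)}$. Let $P_J$ be $P$ divided by the square root of this integral. For large $n$ we obtain $|P_J|\le2^{71Ln^2}$ and
\[
|P_J(S_t(x^\xi))|\le2^{(71L-L^2/3)n^2}\le2^{-L^2n^2/4},\qquad t\notin J,
\]
because $L\ge1000$. This is what Definition~\ref{def:generic} requires.

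\emph{Step 5: conclusion.} For given $n$ and $J$, the set of paths that admit a $P_J$ is closed, since $P_J$ ranges over a compact set. So the set $\mathcal G_L$ of paths satisfying Definition~\ref{def:generic} for this $L$ is Borel. There are $2^n$ intervals $J$, and $\sum_n2^n\cdot8m4^{-n}<\infty$. By the Borel--Cantelli lemma, $x^\xi\in\mathcal G_L$ almost surely, for every $x$. By Fubini's theorem, there is a fixed $\xi$ such that $x^\xi\in\mathcal G_L$ for $\mu_0$-almost every $x$. Assumption~\ref{ass:law} now gives $\mu_0(\mathcal G_L)=\mu(\mathcal G_L)=1$.
\end{proof}

\section{Continuity of solution maps}\label{app:main}

We first show that closeness of the terminal signatures forces closeness of the running signatures, in a graded sense and up to a high level. We then compare the two solutions by Euler schemes of that order. For an even $L\ge1000$ put
\[
\eta_n=2^{-L^2n^2/2},\qquad\delta_n=2^{-n/L},\qquad\eps_n=\delta_n^{1/3},\qquad k_n=3L^2(L/2-148)n .
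\]
These are chosen so that
\begin{equation}\label{eq:parameters}
\eps_n^{k_n}=2^{148Ln^2}\eta_n=\eta_n^{1-296/L}.
\end{equation}

\subsection{From terminal to running signatures}

\begin{lemma}\label{lem:tube}
Let $x\in\X_R$ be generic and let $n$ be large enough, depending on $x,L,R$. Let $y\in\X_R$ satisfy $\varrho_N(x,y)\le\eta_n$ for some $N\ge2L^3n$.
\begin{itemize}
\item[(a)] For every dyadic $J$ of length $2^{-n}$ and every $s\in J$, the measure $\nu_J(dt)=P_J(S_t(y))^2dt$ on $[0,1]$ satisfies
\[
|\nu_J([0,1])-1|\le2^{-n^2},\qquad\nu_J(\{|t-s|>\delta_n\})\le2^{-n^2}.
\]
\item[(b)] Put $G_s=S_s(x)^{-1}S_s(y)$. For $1\le i\le k_n$ and $s\in[0,1]$, we have $\|G_s^{(i)}\|\le\eps_n^i$ and $\|G_1^{(i)}\|\le\eps_n^{k_n}$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $n$. Let $\sigma(dt)=1_J(t)P_J(S_t(x))^2dt$, which is a probability measure. If $\deg Q\le k$, then $\deg(QP_J^2)<N$ and $|QP_J^2|\le2^{144Ln^2+O(n)}|Q|$. Apply \eqref{eq:moments} to $QP_J^2$. Along $x$, the times outside $J$ contribute at most $\kappa|Q|\eta$. Hence
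\begin{equation}\label{eq:localmoments}
\Big|\int Q(S_t(y))\,\nu_J(dt)-\int Q(S_t(x))\,\sigma(dt)\Big|\le2^{145Ln^2}\eta\,|Q| .
\end{equation}
Taking $Q=1$ gives the first claim of (a).

Next take $Q=(\mathtt0-s)^r$, with the even integer $r=L^2n/2\le k$. Along either path this polynomial equals $(t-s)^r$, and $|Q|\le2^rr!=2^{o(n^2)}$. Its $\sigma$-integral is at most $2^{-nr}=\eta$. Since $\nu_J$ is a positive measure and $\delta^{-r}=2^{Ln^2/2}$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\nu_J(\{|t-s|>\delta\})\le2^{146Ln^2}\eta .
\end{equation}
This proves (a).

For (b), choose $J\ni s$ and define the tensor series
\[
\mathbf a=\int S_{s,t}(x)\,\sigma(dt),\qquad\mathbf b=\int_{|t-s|\le\delta}S_{s,t}(y)\,\nu_J(dt).
\]
Apply \eqref{eq:localmoments} to single words and use \eqref{eq:tail}. This shows that the coordinates of $S_s(y)\mathbf b-S_s(x)\mathbf a$ up to level $k$ are at most $2\kappa\,2^{146Ln^2}\eta$. There are $2^{O(n)}$ of them. Multiplying on the left by $S_s(x)^{-1}$ and using \eqref{eq:parameters}, we see that $\mathbf e=G_s\mathbf b-\mathbf a$ satisfies $\|\mathbf e^{(i)}\|=o(\eps^k)$ for $i\le k$.

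By (a), $\mathbf b^{(0)}\in[1/2,2]$. By \eqref{eq:decay}, both $\|\mathbf a^{(i)}\|$ and $\|\mathbf b^{(i)}\|$ are at most $2\kappa\delta^{\alpha i}$. Moreover $\delta^\alpha=o(\eps)$, because $\alpha>1/3$. For $1\le i\le k$ we have
\[
\mathbf b^{(0)}G_s^{(i)}=\mathbf a^{(i)}+\mathbf e^{(i)}-\sum_{l=0}^{i-1}G_s^{(l)}\mathbf b^{(i-l)} .
\]
If $\|G_s^{(l)}\|\le\eps^l$ for all $l<i$, the right side has norm at most $\eps^i\big(o(1)+4\kappa\sum_{j\ge1}(\delta^\alpha/\eps)^j\big)$. For large $n$ this is at most $\eps^i/2$, uniformly in $i$. The first bound in (b) follows by induction. Finally, $G_1-1=S_1(x)^{-1}(\Sig(y)-\Sig(x))$, so $\|G_1^{(i)}\|\le\kappa\eta\le\eps^k$.
\end{proof}

\subsection{Euler schemes of high order}

Let $V\in C^k_b$ with $k\ge3$, and put
\[
\Omega_k=\max\Big\{1,\max_{0\le l\le k}\|D^lV\|^{1/(l+1)}\Big\},\qquad\Theta=\sqrt{d+1}\,k\,\Omega_k^2,\qquad\Xi_k=8\Theta^2 .
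\]
View vector fields as derivations, and write $V_w=V_{w_1}\cdots V_{w_j}$ and $V_{\mathbf a}=\sum_w\mathbf a^wV_w$. The step-$k$ Euler map of $\mathbf g$ is
\[
\Eu_{\mathbf g}(z)=z+\sum_{j=1}^kV_{\mathbf g^{(j)}}\id(z).
\]
For a word $w$ of length $j$, the derivative $D^l(V_w\id)$ is a sum of $(j-1)!\,j^l$ terms. Each term is a contraction of $j$ vector fields carrying $j-1+l$ derivatives in total. So, for a tensor $\mathbf a$ of level $j$,
\begin{equation}\label{eq:derivatives}
\|D^l(V_{\mathbf a}\id)\|_\infty\le\Theta^{j+l}\|\mathbf a\|,\qquad1\le j\le k,\quad j+l\le k+1 .
\end{equation}
Call $\mathbf g$ \emph{$\eps$-small} if it is group-like and $\|\mathbf g^{(j)}\|\le\eps^j$ for $1\le j\le k$.

\begin{lemma}\label{lem:euler}
Let $\Xi_k\eps\le1$.
\begin{itemize}
\item[(a)] If $\mathbf g$ and $\mathbf h$ are $\eps$-small, then $\Eu_{\mathbf g}$ is $2$-Lipschitz and $\|\Eu_{\mathbf h}\circ\Eu_{\mathbf g}-\Eu_{\mathbf{gh}}\|_\infty\le(\Xi_k\eps)^{k+1}$.
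\item[(b)] If $y\in\X_R$, $s\le t$ and $\kappa|t-s|^\alpha\le\eps$, then $\|\Phi^y_{s,t}-\Eu_{S_{s,t}(y)}\|_\infty\le C(\Xi_k\eps)^{k+1}$, with $C=C(R,\alpha,d,\Omega_3)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $u=\Theta\eps\le1/(8\Theta)$. By \eqref{eq:derivatives}, the Lipschitz constant of $\Eu_{\mathbf g}$ is at most $1+\Theta\sum_{j\ge1}u^j\le2$.

Fix $z$, and let $\chi(\lambda)=z+\sum_{j=1}^k\lambda^jV_{\mathbf g^{(j)}}\id(z)$. For $\lambda\in[0,1]$ and $i\ge1$,
\[
\frac{|\chi^{(i)}(\lambda)|}{i!}\le\sum_{j\ge i}\binom jiu^j=\frac{u^i}{(1-u)^{i+1}}\le(4u)^i .
\]
For $i\le k$ and $F\in C^i$, the $i$-th Taylor coefficient of $F\circ\chi$ at $0$ is $V_{\mathbf g^{(i)}}F(z)$. For coordinate functions this is the definition of $\chi$. It extends to polynomials $F$, because the Leibniz rule and the shuffle identity give $V_{\mathbf g^{(i)}}(F_1F_2)=\sum_lV_{\mathbf g^{(l)}}F_1\cdot V_{\mathbf g^{(i-l)}}F_2$. It then extends to all $F$, because both sides depend only on the $i$-jet of $F$ at $z$.

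Let $F_j=V_{\mathbf h^{(j)}}\id$, so that $\Eu_{\mathbf h}(\Eu_{\mathbf g}(z))=\chi(1)+\sum_{j=1}^kF_j(\chi(1))$. If each $F_j\circ\chi$ is replaced by its Taylor polynomial of order $k-j$ at $0$, this expression becomes exactly $\Eu_{\mathbf{gh}}(z)$. Put $r=k+1-j$. Fa\`a di Bruno's formula writes $(F_j\circ\chi)^{(r)}/r!$ as a sum over the $2^{r-1}$ compositions of $r$. By \eqref{eq:derivatives}, each term is at most $u^j\Theta^r(4u)^r$ on $[0,1]$. So the remainders add up to at most
\[
u^{k+1}\sum_{r=1}^k(8\Theta)^r\le(8\Theta u)^{k+1}=(\Xi_k\eps)^{k+1}.
\]

(b) Let $E(\tau)$ be the supremum of $\|\Phi^y_{s,t}-\Eu_{S_{s,t}(y)}\|_\infty$ over $0\le t-s\le\tau$. The step-two Euler estimate gives $E(\tau)=o(\tau)$ as $\tau\to0$. By \eqref{eq:decay}, these increments $S_{s,t}(y)$ are $\kappa\tau^\alpha$-small. Split $[s,t]$ at its midpoint, and use (a) and the Lipschitz bound for the flow. For $\kappa\tau^\alpha\le\eps$ this gives
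\[
E(\tau)\le(2+C\tau^\alpha)E(\tau/2)+(\Xi_k\kappa\tau^\alpha)^{k+1}.
\]
Iterate this inequality. The product of the first $j$ prefactors is at most $C2^j$, and $2^jE(2^{-j}\tau)\to0$. Hence $E(\tau)\le C(\Xi_k\kappa\tau^\alpha)^{k+1}\sum_{j\ge0}2^{j(1-\alpha(k+1))}$. The sum is bounded uniformly in $k$, since $\alpha(k+1)>4/3$.
\end{proof}

\begin{lemma}\label{lem:ladder}
Let $x,y\in\X_R$ and $\Xi_k\eps\le1$. Suppose that $G_t=S_t(x)^{-1}S_t(y)$ is $\eps$-small for all $t$, and that $\|G_1^{(i)}\|\le\eps^k$ for $1\le i\le k$. Then
\[
|\I(x)-\I(y)|\le C\,\Xi_k^{k+1}\eps^{k-2},\qquad C=C(R,\alpha,d,\Omega_3).
\]
\end{lemma}

\begin{proof}
Put $U_t=\Eu_{G_t}(Z^x_t)$, so that $U_0=z$. We show that $U$ nearly solves the equation driven by $y$. Divide $[0,1]$ into $\lceil(\kappa/\eps)^3\rceil$ equal intervals. For each such interval $[s,t]$ we have $\kappa|t-s|^\alpha\le\eps$, and
\[
G_sS_{s,t}(y)=S_s(x)^{-1}S_t(y)=S_{s,t}(x)G_t .
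\]
Write $\approx$ for equality up to $C(\Xi_k\eps)^{k+1}$. Lemma~\ref{lem:euler} gives
\begin{align*}
\Phi^y_{s,t}(U_s)&\approx\Eu_{S_{s,t}(y)}\big(\Eu_{G_s}(Z_s^x)\big)\approx\Eu_{G_sS_{s,t}(y)}(Z_s^x)\\
&=\Eu_{S_{s,t}(x)G_t}(Z_s^x)\approx\Eu_{G_t}\big(\Eu_{S_{s,t}(x)}(Z_s^x)\big)\approx U_t .
\end{align*}
Apply the Lipschitz map $\Phi^y_{t,1}$ and sum over the intervals. This yields $|\I(y)-U_1|\le C\eps^{-3}(\Xi_k\eps)^{k+1}$. Finally, $|U_1-\I(x)|\le\sum_{i=1}^k\Theta^i\eps^k\le\Xi_k^{k+1}\eps^k$ by \eqref{eq:derivatives}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $L$. Call $n$ \emph{admissible} if $2L^3n\le N$ and $\varrho_N(x,y)\le\eta_n$. For every large admissible $n$, Lemmas~\ref{lem:tube} and~\ref{lem:ladder} give
\begin{equation}\label{eq:master}
|\I(x)-\I(y)|\le C\,\Xi_k^{k+1}\eps_n^{k-2}\qquad\text{whenever }3\le k\le k_n\text{ and }\Xi_k\eps_n\le1 .
\end{equation}
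If no large $n$ is admissible, then $n_*$ is bounded. The claims then follow from the boundedness of $\I-z$ on $\X_R$. If all $n$ are admissible, then \eqref{eq:master} with $k=3$ gives $\I(x)=\I(y)$. Otherwise let $n$ be the largest admissible integer. Then
\begin{equation}\label{eq:maximal}
\eta_{n+1}\le\max\big\{\varrho_N(x,y),\,2^{-N^2/(8L^4)}\big\},\qquad n+1\ge n_*/(2L^3).
\end{equation}

(i) Choose $L$ with $1-300/L\ge\beta$, and take $k=k_n$. The hypothesis gives $\log\Xi_k=o(k)=o(n)$, so $\Xi_k\eps_n\le1$ for large $n$. By \eqref{eq:parameters}, the bound \eqref{eq:master} is at most $2^{o(n^2)}\eta_n^{1-296/L}$. For large $n$ this is at most $\eta_{n+1}^\beta$. Now apply \eqref{eq:maximal}.

(ii) Take $L=1000$. For large $k$ we have $\Xi_k\le e^{5Ak}$. Choose $k=\lfloor\log(1/\eps_n)/(10A)\rfloor\le k_n$, so that $\Xi_k\le\eps_n^{-1/2}$. Then \eqref{eq:master} is at most $C\eps_n^{(k-5)/2}$, which is at most $Ce^{-cn^2/A}$ for large $n$. Apply \eqref{eq:maximal}.

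(iii) Take $L=1000$ and $k=\gamma$. Then \eqref{eq:master} is at most $C\eps_n^{\gamma-2}\le C\eps_n^{\gamma/3}$. Apply \eqref{eq:maximal}. \qed

\section{Local linearity}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We first approximate $\I(y)$ by a polynomial in the signatures of $y$ on finitely many windows. We then integrate out the endpoints of the windows.

\emph{Step 1: complex flows.} For some $r>0$, the vector fields extend holomorphically to the complex $3r$-neighbourhood of the trajectory $\{Z_t^x\}$. Let $D$ be the open $2r$-neighbourhood. Multiply the extension by a real smooth cutoff that equals one on $D$, to obtain $\widetilde V\in C_b^3(\mathbb C^{d'})$. For $\lambda\in\mathbb C$, let $\Phi^{y,\lambda}_{s,t}$ be the flow of \eqref{eq:RDE} with driver $y$ and vector fields $\lambda\widetilde V$.

On the open set of $(\lambda,z)$ for which the trajectory stays in $D$, the map $\Phi^{y,\lambda}_{s,t}(z)$ is holomorphic. Its Taylor series at $\lambda=0$ is
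\begin{equation}\label{eq:series}
z+\sum_{i\ge1}\lambda^i\,V_{S^{(i)}_{s,t}(y)}\id(z).
\end{equation}
Both facts are classical for smooth $y$, and they pass to geometric rough paths by locally uniform convergence.

\emph{Step 2: a polynomial in windowed signatures.} Put $t_j=j/p$. Choose $p\ge2$ so large that, for $|\lambda|\le2\Lambda$, the flow $\Phi^{x,\lambda}$ moves points by less than $r$ during each $[t_{j-1},t_j]$. For $y\in\X_R$ and $\mathbf s=(0=s_0\le s_1\le\dots\le s_p=1)$, define $z_0(\lambda)=z$ and
\[
z_j(\lambda)=\Phi^{y,\lambda}_{s_{j-1},s_j}\big(z_{j-1}(\lambda)\big)+Z^x_{t_j}-\Phi^{x,\lambda}_{t_{j-1},t_j}\big(Z^x_{t_{j-1}}\big),\qquad1\le j\le p .
\]
If $(y,\mathbf s)=(x,\mathbf t)$, or if $\lambda=0$, then $z_j(\lambda)=Z^x_{t_j}$ for all $j$. If $\lambda=1$, the last two terms cancel.

By continuity of the flows and compactness of the disc, there is $\delta\in(0,1/(2p))$ with the following property. Suppose that
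\begin{equation}\label{eq:near}
\max_j|s_j-t_j|\le\delta,\qquad\sup_t\|S_t^{(i)}(y)-S_t^{(i)}(x)\|\le\delta\quad(i=1,2).
\end{equation}
Then all trajectories in the recursion stay in $D$ for $|\lambda|\le2\Lambda$. Hence $z_p$ is holomorphic and uniformly bounded on $|\lambda|<2\Lambda$, the solution driven by $y$ exists, and $z_p(1)=\I(y)$.

For small $\lambda$ the flows move points by $O(|\lambda|)$, uniformly on $\X_R$. So there is also $\lambda_0\in(0,1)$ such that $z_p$ is holomorphic and uniformly bounded on $|\lambda|<2\lambda_0$ for \emph{all} $y\in\X_R$ and all $\mathbf s$.

Let $F_m(y,\mathbf s)$ be the sum of the Taylor coefficients of $z_p$ at $0$ up to order $m$. Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|F_m(y,\mathbf s)-\I(y)|\le C\Lambda^{-m}\ \text{ under \eqref{eq:near}},\qquad|F_m(y,\mathbf s)|\le C\lambda_0^{-m}\ \text{ always}.
\end{equation}
In \eqref{eq:series}, each signature coordinate of length $i$ carries the factor $\lambda^i$. The base points $z_j(0)$ do not depend on $(y,\mathbf s)$. By induction on $j$, it follows that $F_m$ is a fixed polynomial in the coordinates $S^w_{s_{j-1},s_j}(y)$, and that each of its monomials has total word length at most $m$. Since $S_{s,t}=S_s^{-1}S_t$, it is a finite sum of products $\prod_{j=1}^pQ_j(S_{s_j}(y))$, with fixed polynomials $Q_j$ satisfying $\sum_j\deg Q_j\le m$.

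\emph{Step 3: integrating out the endpoints.} Take $L=1000$ and a large $n$, to be fixed below, and put $h=\eta_n$. Let $y\in\X_R$ satisfy $\varrho(x,y)\le h$. For large $n$ we have $\delta_n\le\delta$, and Lemma~\ref{lem:tube}(b) gives the second condition in \eqref{eq:near}.

For $1\le j<p$, choose a dyadic $J\ni t_j$ of length $2^{-n}$, and put $H_j(t)=\nu_J([0,t])$. This is a fixed polynomial in $S_t(y)$, of degree at most $16Ln+1$. By Lemma~\ref{lem:tube}(a), $H_j(t)$ is within $2^{1-n^2}$ of $0$ for $t\le t_j-\delta$, and within $2^{1-n^2}$ of $1$ for $t\ge t_j+\delta$.

For an even $q\ge2$, let $b_q(u)=(2q+1)\binom{2q}{q}u^q(1-u)^q$. Then $\int_0^1b_q=1$ and $0\le b_q(u)\le|8u(1-u)|^q$ on $\R$. So the positive measure
\[
\pi_j(dt)=b_q(H_j(t))\,dH_j(t)
\]
has mass $1+O(2^{-qn^2/2})$ on $[t_j-\delta,t_j+\delta]$, and mass $O(2^{-qn^2/2})$ elsewhere. Consider
\[
\int_{0\le s_1\le\dots\le s_{p-1}\le1}F_m(y,\mathbf s)\,\pi_1(ds_1)\cdots\pi_{p-1}(ds_{p-1}).
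\]
This integral is built from fixed polynomials by multiplications and time integrations. It therefore equals $\ell(\Sig(y))$ for a polynomial $\ell$ that does not depend on $y$, and
\[
\deg\ell\le m+p(2q+1)(16Ln+1).
\]
By \eqref{eq:cauchy},
\[
|\ell(\Sig(y))-\I(y)|\le C\Lambda^{-m}+C\lambda_0^{-m}2^{-qn^2/2}.
\]

Take the least even $q\ge2$ with $q\ge2m\log_2(\Lambda/\lambda_0)/n^2$. The error is then at most $C\Lambda^{-m}$. The numbers $p$ and $\lambda_0$ do not depend on $n$. So we can fix $n$ so large that $\deg\ell\le2m+C$ for all $m$. This gives the error $C\Lambda^{-N/2}$ at degree $N$. Since $\Lambda$ was arbitrary, the theorem follows.
\end{proof}

\section{Convergence guarantees}\label{app:stat}

The following covering bound balances the number of windows against the signature level, as in the storage bounds of \citet{FPL}. Put $D_n=(5d+5)^n$.

\begin{lemma}\label{lem:cells}
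For large $n$, the set $\X_R$ has a Borel partition into at most $e^{D_n}$ cells, such that any $y,y'$ in the same cell satisfy
\[
\varrho(y,y')\le2^{-n^2/3},\qquad\varrho_n(y,y')\le e^{-2^n}.
\]
For any probability measure $\mu$ on $\X$ and $\mu$-almost every $x\in\X_R$, the cell of $x$ has mass at least $e^{-2D_n}$ for all large $n$.
\end{lemma}

\begin{proof}
For each dyadic interval $[a,b]$ of length $2^{-n}$, round the coordinates of $S_{a,b}(y)$ up to level $n$ down to multiples of $e^{-2^{n+1}}$. The cells are the sets on which all these values are constant. The logarithm of their number is at most $2^n(d+1)^{n+1}(2^{n+1}+C)\le D_n$. We have the telescoping identity
\[
\Sig(y)-\Sig(y')=\sum_{[a,b]}S_{0,a}(y)\big(S_{a,b}(y)-S_{a,b}(y')\big)S_{b,1}(y').
\]
By \eqref{eq:decay}, the levels up to $n$ of the middle factors contribute at most $2^n\kappa^2(d+1)^{n+1}e^{-2^{n+1}}$. The higher levels contribute at most $2^{n+1}\kappa^32^{-\alpha n^2}$ to $\varrho$, and nothing to $\varrho_n$. This proves both bounds. The cells of mass less than $e^{-2D_n}$ have total mass at most $e^{-D_n}$, so the last claim follows from the Borel--Cantelli lemma.
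\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:NW}]
Let $n$ be the largest integer with $2D_n\le\frac12\log M$. Then $n\sim\log\log M/\log(5d+5)$. So $2^{-n^2/3}\le h$ for large $M$, provided that $c_0<1$ is small enough. By Lemma~\ref{lem:cells}, the window $\{y:\varrho_N(x,y)\le h\}$ has mass at least $M^{-1/2}$. By Chernoff's bound, it contains at least $\sqrt M/2$ samples, except with probability $e^{-\sqrt M/8}$.

On this event the weights $W_i$ of the estimator satisfy $\sum_iW_i^2\le\max_iW_i\le2B/(b\sqrt M)$. Conditionally on the inputs, Hoeffding's inequality gives $|\sum_iW_i(Y^{(i)}-\I(X^{(i)}))|\le M^{-1/5}$, except with probability $O(\exp(-c'M^{1/10}))$. These probabilities are summable in $M$. Every $y$ in the window has $n_*\ge\sqrt{c_0}\log\log M$. Parts (ii) and (iii) of Theorem~\ref{thm:main} therefore bound $|\sum_iW_i(\I(X^{(i)})-\I(x))|$ as claimed.
\end{proof}

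\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
The upper bound is Theorem~\ref{thm:main}(i), whose constant is uniform over $\mathcal V$.

For the lower bounds, fix $N$ and work in the tensor algebra truncated at level $N$, with generators $e_0,\dots,e_d$. Put $\mathbf a=\Sig(x)$. The pair $(S_t(y),\|S_t(y)-\mathbf a\|^2)$ solves \eqref{eq:RDE} for the vector fields
\[
V_i(\mathbf u,v)=\big(\mathbf ue_i,\ 2\langle\mathbf u-\mathbf a,\mathbf ue_i\rangle\big).
\]
Along $y\in\X_R$ we have $\|\mathbf u\|\le\kappa$. So we may multiply $V_i$ by $\chi(\|\mathbf u\|^2)$, where $\chi$ is a fixed compactly supported Gevrey function of order two that equals one on $[0,\kappa^2+1]$. Since $\|\mathbf ue_i\|\le\|\mathbf u\|$ and $\|\mathbf a\|\le\kappa$, the new vector fields satisfy Gevrey bounds that do not depend on $N$. Thus the equation belongs to $\mathcal V$.

Its last component gives $\mathrm{err}(W)\ge\sum_iW_i\varrho_N(x,X^{(i)})^2$. If $W_i=1$, its first component gives $\mathrm{err}(W)\ge\varrho_N(x,X^{(i)})$. Now let $N\to\infty$.
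\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LL}]
We use Theorem~11.3 of \citet{GKKW}, which states the following. Let the regression function $F$ be bounded by $T$, and the conditional variance by $\sigma^2$. Let $\widehat F$ be the least squares estimate over a linear space $\mathcal F$, clipped to $[-T,T]$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:GKKW}
\mathbb E\|\widehat F-F\|^2_{L^2(\mu)}\le C\max\{\sigma^2,T^2\}\frac{(1+\log M)\dim\mathcal F}{M}+8\inf_{f\in\mathcal F}\|f-F\|_{L^2(\mu)}^2 .
\end{equation}
The theorem is formulated for Euclidean inputs, and it transfers to $\X$ by a Borel isomorphism.

Fix $\eps>0$, and put $\Lambda=(d+1)^{1/\theta}$, so that $\Lambda^{-N}=O(M^{-1})$. Choose an integer $R$ with $\mu(\X_R)>1-\eps$. By Proposition~\ref{prop:generic}, Theorem~\ref{thm:linear} provides a radius $h_x$ for almost every $x\in\X_R$. The space $(\X_R,\varrho)$ is separable. So finitely many of its open balls with these centres $x$ and radii $h_x/2$ cover a set of mass greater than $1-\eps$.

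Let $A_M$ be the union of the cells of $\Pi_M$ that meet these finitely many balls. For large $M$, each such cell lies in the concentric ball of $\X_R$ with radius $h_x$. Hence $\I$ is bounded on $A_M$, uniformly in $M$. Moreover, on each of these cells $\I$ is within $O(M^{-1})$ of a linear functional of the first $N$ levels.

Apply \eqref{eq:GKKW} to the response $Y1_{A_M}(X)$, with $T=\log M$. Take for $\mathcal F$ the functions that are linear in the truncated signature on each cell, so that $\dim\mathcal F\le M^{\theta+o(1)}$. The least squares problem decouples over the cells, so the resulting estimate equals $\widetilde\I$ on $A_M$. Therefore
\[
\mathbb E\int_{A_M}|\widetilde\I-\I|^2\,d\mu\le M^{\theta-1+o(1)} .
\]
By Markov's inequality, the probability of an error larger than $M^{-1/2+\theta}$ is at most $\eps+M^{-\theta+o(1)}$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

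\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $\varphi_j(t)=\sqrt2\sin(\pi jt)$, and let $\zeta_j$ be independent standard normal variables. Put
\[
a_j=j^{-2}e^{-\omega^*(\log(\pi j))},\qquad f=\sum_{j\ge1}a_j\zeta_j\varphi_j .
\]
The sequence $(a_j)$ is decreasing, and $a_j(\pi j)^l\le j^{-2}e^{\omega(l)}$. So $\|f^{(l)}\|_\infty=O(e^{\omega(l)})$ almost surely. Write $\widehat y_j=\int_0^1\varphi_j\,dy^1$. For fixed paths $x,y$ and any $m$, the variable $\I_f(x)-\I_f(y)$ is centred Gaussian, with
\begin{equation}\label{eq:variance}
\mathrm{Var}\big(\I_f(x)-\I_f(y)\big)\ge a_m^2\sum_{j\le m}(\widehat x_j-\widehat y_j)^2 .
\end{equation}

\paragraph{Part (a).} Take $m=10D_n$. Under Wiener measure the $\widehat y_j$ are independent standard normal variables. So the set $\{y:\sum_{j\le m}(\widehat x_j-\widehat y_j)^2\le1\}$ has mass at most $(2/\pi)^{m/2}<e^{-2D_n}$. By Lemma~\ref{lem:cells}, for almost every $x\in\X_R$ and all large $n$, the cell of $x$ contains a path $y_n$ outside this set. We can choose $y_n$ measurably in $x$, from a countable dense subset of the cell.

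By \eqref{eq:variance}, we have $|\I_f(x)-\I_f(y_n)|\ge a_m/n^2$, except with $\zeta$-probability at most $n^{-2}$. Apply the Borel--Cantelli lemma and then Fubini's theorem. Almost every $f$ satisfies this bound for almost every $x$ and all large $n$. Since $\log m=O(n)$, we have $a_m/n^2\ge e^{-Cn-\omega^*(Cn)}$.

\paragraph{Part (b).} Take $\omega(l)=l^{3/2}$, so that $\omega^*(u)=O(u^3)$. Fix an integer $q\ge1$. Consider the words in $\mathtt0,\mathtt1$ of length at most $n$ with fewer than $q$ letters $\mathtt1$. There are fewer than $m=q(n+1)^q+1$ of them. For a unit vector $u$ in the $L^2$-span of $\varphi_1,\dots,\varphi_m$, let $y^\pm$ have first coordinate $\pm e^{-n}\int_0^\cdot u$ and all other coordinates zero. By the Borsuk--Ulam theorem, we can choose $u$ so that $\Sig(y^+)$ and $\Sig(y^-)$ agree on all these words.

For large $n$, both paths lie in $\X_R$. Since $\|u\|_{L^1}\le1$, the remaining words give
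\[
\varrho(y^+,y^-)\le2e^{-qn}\sum_{i\le n}\frac{2^i}{i!}+2\sum_{i>n}\frac{2^i}{i!}=O(e^{-qn}).
\]
By \eqref{eq:variance} and the Borel--Cantelli lemma, almost surely for all large $n$,
\[
|\I_f(y^+)-\I_f(y^-)|\ge e^{-n}a_m/n^2=e^{-n-o(n)} .
\]
So $\I_f$ is not uniformly $\beta$-H\"older for any $\beta>1/q$. Almost surely this holds for all $q$ at once.

\paragraph{Part (c).} Suppose that $\I_f$ is Lipschitz at $x$. Translate $x^1$ by $\tau\int_0^\cdot u$, with $u$ smooth, and let $\tau\to0$. Duhamel's formula gives
\[
\Big|\int_0^1f(t)u(t)\,dt\Big|\le C\Big\|\int_0^1S_{0,t}(x)\,e_1\,S_{t,1}(x)\,u(t)\,dt\Big\| .
\]
By the Hahn--Banach and Riesz theorems, there is a square-summable $\ell$ such that $f=f_{e_1}$, where
\[
f_{\mathbf a}(t)=\langle\ell,S_{0,t}(x)\,\mathbf a\,S_{t,1}(x)\rangle .
\]
For every tensor $\mathbf a$ of finite level we have, in the sense of rough integration,
\[
df_{\mathbf a}=f_{[e_0,\mathbf a]}\,dt+\sum_{i=1}^df_{[e_i,\mathbf a]}\,dx^i .
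\]

We now use the Doob--Meyer theorem for rough paths (\citealp{FrizShekhar}; \citealp[Chapter~6]{FrizHairer}). For Wiener-almost every $x$, it states the following. If $F$ is controlled by $x$, $F_0$ is continuous, and $\int_0^tF\,dx+\int_0^tF_0\,ds=0$ for all $t\le1/2$, then $F$ and $F_0$ vanish on $[0,1/2]$.

Since $f=0$ on $[0,1/2]$, induction shows that $f_{\mathbf a_w}=0$ there for every bracket $\mathbf a_w=[e_{w_1},[\dots,[e_{w_j},e_1]\dots]]$. On the other hand, $S_te_1S_t^{-1}=\sum_wS_t^w\mathbf a_w$, and this series converges absolutely by factorial decay. Hence $f(t)=\sum_wS_t^w(x)f_{\mathbf a_w}(0)=0$ for all $t\in[0,1]$, which is a contradiction. \qed

\end{document}
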